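# Short Proofs and a Sharp Threshold for Random-Time Drift Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zurkowski, Yüksel and Linder gave criteria for geometric and subgeometric ergodicity of an irreducible aperiodic Markov chain with a Lyapunov function that contracts, outside a small set on which it is bounded, along strictly increasing stopping times. We prove their geometric criterion by one application of the Cauchy–Schwarz inequality and optional stopping, and remove one of its hypotheses. Their subgeometric criterion is false as stated. We show that it holds for a subgeometric rate $r$ if and only if $\log r(n)=O(\sqrt n)$, and that its hypotheses always give the rate $r^\theta$ for $0<\theta<1$. The positive results follow from an elementary supermartingale, and the negative one from a countable chain.

## I. Introduction and literature review

A Lyapunov function for a Markov chain is often easier to find if it has to decrease only at selected times. Criteria with deterministic, state-dependent times appear in Meyn and Tweedie [3] and Connor and Fort [4]. Stopping times were used by Fort, Meyn, Moulines and Priouret [5] for Monte Carlo algorithms, and by Yüksel and Meyn [6] for control over erasure channels.

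Zurkowski, Yüksel and Linder [1] asked what rate of convergence results when the drift is a contraction and the sampling intervals have uniformly bounded moments. Their two principal results are a subgeometric criterion [1, Theorem III.4] and a geometric criterion [1, Theorem III.7].

The difficulty is that the number of intervals needed to reach the small set depends on the lengths of those intervals. Both proofs in [1] expand a product over a random number of intervals and replace its factors by bounds on their conditional means. This dependence makes that step unjustified. We avoid the expansion altogether, with the following results.

- **The geometric criterion holds in full.** Theorem 6 proves it in a few lines, with an explicit return-time bound and without the relation between constants assumed in [1].
- **The subgeometric criterion cannot be proved in full, because it is false**, for instance for $r(n)=\exp(n^{2/3})$. Theorem 5 proves it whenever $\log r(n)=O(\sqrt n)$, again with a hypothesis removed. This covers all polynomial rates. Theorem 7 gives a counterexample for every other subgeometric rate.

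We also give short proofs of the other two ergodicity theorems of that paper, [1, Theorems III.1 and III.6].

Several ingredients are borrowed. Iterating a single stopping time is done in [5, Section 4.1]. Separating dependent factors by Cauchy–Schwarz is a standard device, and so is the submultiplicative estimate for partial sums of a rate function [7], [8]. For sums stopped at a Markov time see [10], and for the subtraction of a linear drift from such sums see [11]. A threshold at $\exp(\sqrt n)$ is familiar from the sampling of heavy-tailed times [12]. We know of no earlier statement of Lemma 4 or of the threshold for this criterion.

Section II fixes notation and states the one external result we use. Section III proves the criteria, and Section IV contains the counterexample.

## II. Markov Chains, Stopping Times, and Rates of Convergence

### A. Preliminaries

Throughout, $\{x_t\}$ is a $\psi$-irreducible aperiodic Markov chain with kernel $P$ on a Polish space $\mathbb X$. The set $C$ is small in the sense of [2], and $\tau_C=\min\{t\ge1:x_t\in C\}$.

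For $f\ge1$ let $\|\mu\|_f=\sup_{|g|\le f}|\mu(g)|$. The chain is *$(f,r)$-ergodic* if it has an invariant probability $\pi$ and
$$r(n)\|P^n(x,\cdot)-\pi\|_f\to0\qquad\text{for every }x.$$
It is *geometrically ergodic* if this holds with $f=1$ and $r(n)=\zeta^n$ for some $\zeta>1$.

The class $\Lambda_0$ consists of the non-decreasing sequences $r$ with $r(1)\ge2$ and $n^{-1}\log r(n)\downarrow0$. For these we set $r(0)=1$, which affects only constants. The class $\Lambda$ of subgeometric rates consists of the positive sequences lying between two positive multiples of a member of $\Lambda_0$. Write
$$R(n)=\sum_{k=0}^{n-1}r(k).$$
For $r\in\Lambda_0$, the monotonicity of $n^{-1}\log r(n)$ gives
$$r(k+m)\le r(k)^{1+m/k}\quad(k\ge1),\qquad r(k+m)\le r(k)r(m)\quad(k\ge0),\tag{1}$$
for all $m\ge0$. Also, $R(n)=O(e^{\epsilon n})$ for every $\epsilon>0$.

### B. Return times and ergodicity

As in [1], the final passage from return times to convergence is the following classical result, which involves no sampling.

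**Theorem A.**

(i) ([2, Theorems 15.0.1 and 15.2.4].) If, for some $\rho>1$, the function $E_x[\rho^{\tau_C}]$ is finite on $\mathbb X$ and bounded on $C$, then the chain is geometrically ergodic.

(ii) ([8, Theorem 2.1]; see also [9, Theorem 1.1].) Let $f:\mathbb X\to[1,\infty)$ and $r\in\Lambda$. If $E_x\big[\sum_{k<\tau_C}r(k)f(x_k)\big]$ is finite on $\mathbb X$ and bounded on $C$, then the chain is $(f,r)$-ergodic.

Finiteness on all of $\mathbb X$ is what gives convergence from every initial state.

### C. Drift at a stopping time

The criteria of [1] concern finite stopping times $0=T_0<T_1<\cdots$, with hypotheses imposed under every $P_x$. Strict increase is needed, and is used in [1]: if $T_n\equiv0$ were allowed on $C$, the hypotheses would say nothing about how the chain leaves $C$.

Put $T=T_1$. The basic drift condition is
$$E_x[V(x_T)]\le\lambda V(x)+b1_C(x),\qquad x\in\mathbb X,\tag{D}$$
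where $V:\mathbb X\to[1,\infty)$ is bounded on $C$, $0<\lambda<1$ and $0\le b<\infty$.

Unless stated otherwise, we discard the given $T_2,T_3,\ldots$ and define $T_{n+1}$ by applying the rule $T$ to the chain started at time $T_n$. If $T$ is randomized, fresh randomness is used each time. By the strong Markov property, any bound assumed for the first interval then holds for every interval, conditionally on $\mathcal F_{T_n}$. Thus it does not matter whether a hypothesis of [1] is conditioned on $x_{T_n}$ or on $\mathcal F_{T_n}$.

Let $\gamma=\min\{n\ge1:x_{T_n}\in C\}$, and note that $\tau_C\wedge n\le T_{\gamma\wedge n}$. We use optional stopping in the following form. If $Y_n\ge0$ is $\mathcal F_{T_n}$-measurable and $E_x[Y_{n+1}\mid\mathcal F_{T_n}]\le Y_n$ on $\{x_{T_n}\notin C\}$, then
$$E_x[Y_{\gamma\wedge n}]\le E_x[Y_1],\qquad n\ge1.\tag{2}$$

## III. Rates of Convergence under Random-Time Drift

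### A. The general criterion

We begin with [1, Theorem III.1]. Its hypotheses force the rate to be bounded, so the usual comparison argument, as in [6], suffices.

**Theorem 1.** *Let $V:\mathbb X\to(0,\infty)$ be bounded on $C$, let $f,\delta:\mathbb X\to[1,\infty)$, and let $r\in\Lambda$ and $0\le b<\infty$. Suppose that a given sequence of stopping times $0=T_0<T_1<\cdots$ satisfies, under every $P_x$ and for every $n$,*
$$E[V(x_{T_{n+1}})\mid x_{T_n}]\le V(x_{T_n})-\delta(x_{T_n})+b1_C(x_{T_n}),$$
$$E\Big[\sum_{k=T_n}^{T_{n+1}-1}r(k)f(x_k)\,\Big|\,\mathcal F_{T_n}\Big]\le\delta(x_{T_n}).$$
*Then $r$ is bounded and the chain is $(f,r)$-ergodic.*

*Proof.* Take expectations, add the two inequalities, and sum over the first $n$ intervals. Since $T_n\ge n$ and $f\ge1$, this gives $R(n)\le V(x)+bn$. As $r$ is comparable to a non-decreasing sequence, it is bounded, and $\eta=\inf r>0$.

Now pass to the restarted times of Section II-C. By the hypotheses for $n=0$, (2) applies to $Y_n=V(x_{T_n})+\eta\sum_{k<T_n}f(x_k)$. Monotone convergence gives $\eta E_x\big[\sum_{k<\tau_C}f(x_k)\big]\le V(x)+b$. Apply Theorem A(ii). ∎

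### B. On sampling

The drift condition alone controls the number of intervals.

**Lemma 2.** *Under (D), $E_x[\lambda^{-\gamma}]\le V(x)+b/\lambda$.*

*Proof.* Apply (2) to $Y_n=\lambda^{-n}V(x_{T_n})$, use $V\ge1$, and let $n\to\infty$. ∎

For independent sampling, nothing more is needed.

**Theorem 3.** *Suppose that (D) holds and that $T$ is independent of the chain, with a law not depending on the initial state. Then $E_x[\rho^{\tau_C}]\le KV(x)$ for some $\rho>1$ and $K<\infty$, and the chain is geometrically ergodic.*

*Proof.* Choose an integer $L$ with $q=P(T\le L)>\lambda$. The event $\{T_n\le Ln\}$ has probability at least $q^n$ and is independent of the chain. Together with $\{\tau_C>Ln\}$ it forces $\gamma>n$. Hence, by Lemma 2,
$$q^nP_x(\tau_C>Ln)\le P_x(\gamma>n)\le\lambda^n\big(V(x)+b/\lambda\big).$$
Take $\rho>1$ with $\rho^L<q/\lambda$, and apply Theorem A(i). ∎

This implies both conclusions of [1, Theorem III.6], whose rate functions grow at most linearly. The assumptions made there on the moments of $T$ and on $\pi(V)$ are not needed.

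### C. Subgeometric ergodicity

The next lemma deals with the dependence between $\gamma$ and the intervals. It says that, as measured by $R$, a random interval costs no more than a fixed interval of length $M$.

**Lemma 4.** *Let $r\in\Lambda_0$, and let $M$ be an integer with $E_x[R(T)]\le M$ for all $x$. Suppose that $E_x[\gamma]<\infty$, and put $Z=(T_\gamma-M\gamma)^+$. Then*
$$\tau_C\le Z+M\gamma,\qquad E_x[R(Z)]\le ME_x[\gamma].$$

*Proof.* The first inequality follows from $\tau_C\le T_\gamma$.

For negative integers $s$, set $r(s)=1$ and $R(s)=s$. For all $s\in\mathbb Z$ and $t,j\ge0$ we then have
$$R(s+t)=R(s)+\sum_{i<t}r(s+i),\qquad r(s)\le r(s+j)\le r(s)r(j).$$
Consequently,
$$E_x[R(s+T)]\le R(s)+Mr(s)\le R(s+M).\tag{3}$$
Put $S_n=T_n-Mn$. Taking $s=S_n-M$ in (3) shows that $R(S_n)$ is a supermartingale starting at $0$. Since $S_n\ge-Mn$, we have $R(S_n^+)\le R(S_n)+Mn$. Optional stopping at $\gamma\wedge n$ gives
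$$E_x[R(S_{\gamma\wedge n}^+)]\le ME_x[\gamma],$$
and Fatou's lemma completes the proof. ∎

**Theorem 5.** *Let $r\in\Lambda_0$. Suppose that (D) holds and that $\sup_xE_x[R(T)]<\infty$.*

*(i) If $\log r(n)=O(\sqrt n)$, then $E_x[R(\tau_C)]\le KV(x)$ for some $K<\infty$, and the chain is $(1,r)$-ergodic.*

*(ii) With no growth restriction on $r$, the chain is $(1,r^\theta)$-ergodic for every $\theta\in(0,1)$.*

*Proof.* Take $M$ and $Z$ as in Lemma 4. By Lemmas 2 and 4, both $\lambda^{-\gamma}$ and $R(Z)$ have expectation at most a constant times $V(x)$. What remains is a deterministic estimate. Write $m=M\gamma$, so that $\tau_C\le Z+m$.

(i) Choose $c>0$ with $\log r(k)\le c\sqrt k$ for all $k$, and define $\epsilon>0$ by $2c\epsilon M=\log(1/\lambda)$. For $k\ge\epsilon^2m^2$, (1) gives
$$r(k+m)\le r(k)e^{cm/\sqrt k}\le e^{c/\epsilon}r(k).$$
Splitting the sum $R(Z+m)$ at $N=m+\lceil\epsilon^2m^2\rceil$, we obtain
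$$R(\tau_C)\le R(N)+e^{c/\epsilon}R(Z).$$
Since $\sqrt N\le\epsilon m+\sqrt{m+1}$, there is a deterministic constant $K_1$ with
$$R(N)\le Ne^{c\sqrt N}\le K_1e^{2c\epsilon m}=K_1\lambda^{-\gamma}.$$
Take expectations and apply Theorem A(ii).

(ii) For $k\ge m/(1-\theta)$, (1) gives $r(k)^\theta\le r(k)^{(k-m)/k}\le r(k-m)$. Therefore
$$\sum_{k<\tau_C}r(k)^\theta\le R\big(\lceil m/(1-\theta)\rceil\big)+R(Z).$$
The first term is at most a constant times $\lambda^{-\gamma}$, because $R$ grows subexponentially. Since $r^\theta\in\Lambda$, Theorem A(ii) applies again. ∎

**Remark 1.** In [1, Theorem III.4], the conclusion that the chain is $(1,r)$-ergodic is asserted for every $r\in\Lambda_0$. The hypotheses there are those of Theorem 5, imposed on every interval, together with
$$\lambda V\le V-\epsilon\ \text{ off }C\text{ for some }\epsilon>0,\qquad E[r(T_{n+1}-T_n)\mid\mathcal F_{T_n}]\le\lambda^{-1}.\tag{4}$$
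The first condition in (4) is automatic, with $\epsilon=1-\lambda$. The second is not needed in Theorem 5. Section IV shows that it does not compensate for dropping the growth restriction in part (i).

### D. Geometric ergodicity

**Theorem 6.** *Suppose that (D) holds and that $A=\sup_xE_x[a^T]<\infty$ for some $a>1$. Then there is $\rho>1$ such that*
$$E_x[\rho^{\tau_C}]\le\sqrt{V(x)+b/\lambda},\qquad x\in\mathbb X,$$
*and the chain is geometrically ergodic.*

*Proof.* Choose $\theta\in(0,1]$ with $A^\theta\le1/\lambda$, and put $\rho=a^{\theta/2}$. Jensen's inequality gives $E_x[\rho^{2T}]\le1/\lambda$. By Cauchy–Schwarz and (D),
$$E_x\big[\rho^T\sqrt{V(x_T)}\big]\le\sqrt{V(x)+\lambda^{-1}b1_C(x)}.$$
Thus (2) applies to $Y_n=\rho^{T_n}\sqrt{V(x_{T_n})}$, and
$$E_x[\rho^{\tau_C\wedge n}]\le E_x[Y_{\gamma\wedge n}]\le\sqrt{V(x)+b/\lambda}.$$
Let $n\to\infty$ and apply Theorem A(i). ∎

**Remark 2.** The hypotheses of [1, Theorem III.7] include (D), a bound $P_x(T=k)\le B\beta^k$ off $C$ with $\beta<1$, and $\sup_{x\in C}E_x[a^T]<\infty$ for some $a>1$. Lowering $a>1$ so that $a\beta<1$ gives $A<\infty$. Theorem 6 therefore contains that theorem, and its further hypothesis $(1-B\lambda)/\beta>1$ can be dropped.

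Theorem 6 also contains [1, Corollary III.5], whose hypotheses make $T$ bounded. That corollary is thus valid for every subgeometric rate.

## IV. An Example Showing That the Threshold Is Sharp

We use a variant of the recurrence-time chains that commonly serve to test convergence rates, as in [9, Section 3.1]. A rare long sampling interval ends at a state where $V$ is large, and the chain then needs about $\log V$ further steps to return.

**Theorem 7.** *Let $r\in\Lambda_0$, and suppose that $\log r(n)/\sqrt n$ is unbounded. Then there is an irreducible, aperiodic, positive recurrent chain on a countable space which satisfies (D), $\sup_xE_x[R(T)]<\infty$ and (4), but is not $(1,r)$-ergodic.*

*Proof.* Put $\lambda=1/(2r(1))$.

*Choice of lengths.* We claim that the ratio
$$\frac{m\,r(n+m)}{R(n)+\lambda^{-2m}},\qquad n,m\ge1,$$
is unbounded. Suppose it is at most $K$. Since $R(n+m)\le R(n)+m\,r(n+m)$, we get
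$$R(n+m)+\lambda^{-2m}\le(K+1)\big(R(n)+\lambda^{-2m}\big).$$
Applying this $m$ times, starting from $n=1$, gives
$$r(m^2)\le R(1+m^2)\le(K+1)^m(1+\lambda^{-2m}).$$
By monotonicity, $\log r(n)=O(\sqrt n)$, contrary to assumption.

For each $i\ge1$, choose $n_i,m_i$ for which the ratio is at least $4^i$, and set
$$t_i=n_i+m_i,\qquad\ell_i=n_i+2m_i,\qquad p_i=\frac{2^{-i}}{R(n_i)+\lambda^{-2m_i}}.$$
Then $t_i\to\infty$, $\sum_ip_i\le1/2$, and
$$\sum_ip_i\big(R(n_i)+\lambda^{-2m_i}\big)=1,\qquad p_im_ir(t_i)\ge2^i.\tag{5}$$

*The chain.* The states are $0$ and the pairs $(i,j)$ with $1\le j\le\ell_i$. From $0$, the chain moves to $(i,1)$ with probability $p_i$ and otherwise stays at $0$. From $(i,1)$ it follows the loop
$$(i,1)\to(i,2)\to\cdots\to(i,\ell_i)\to0.$$
The chain is irreducible and aperiodic, and $C=\{0\}$ is small. Since $\ell_i\le R(n_i)+\lambda^{-2m_i}$, (5) gives $\sum_ip_i\ell_i\le1$. Hence the chain is positive recurrent, with $\pi(i,j)=\pi(0)p_i$.

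*The hypotheses.* Let $V(0)=1$ and $V(i,j)=\lambda^{-(\ell_i-j+1)}$. Let $T=n_i$ if $x_0=0$ and $x_1=(i,1)$, and let $T=1$ otherwise. This is a stopping time, and we restart it to obtain $\{T_n\}$.

Off $C$ we have $V(x_T)=\lambda V(x_0)$, $R(T)=1$ and $r(T)\le1/\lambda$. At $0$, use (5) and the bound $r(n)\le r(1)r(n-1)\le r(1)R(n)$ to obtain
$$E_0[V(x_T)]\le1+\sum_ip_i\lambda^{-2m_i-1}\le1+\lambda^{-1},$$
$$E_0[R(T)]\le1+\sum_ip_iR(n_i)\le2,$$
$$E_0[r(T)]\le r(1)E_0[R(T)]\le\lambda^{-1}.$$
All the hypotheses therefore hold, on every interval, with $b=1+\lambda^{-1}$.

*Failure of the rate.* Started at $0$, the chain cannot at time $t_i$ occupy any of the $m_i$ states $(i,j)$ with $j>t_i$. These states have total stationary mass $\pi(0)p_im_i$. By (5),
$$r(t_i)\|P^{t_i}(0,\cdot)-\pi\|_1\ge\pi(0)p_im_ir(t_i)\ge\pi(0)2^i\to\infty.$$
So the chain is not $(1,r)$-ergodic. ∎

The failure occurs at a state of positive stationary mass, so it persists if convergence is required only $\pi$-almost everywhere.

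## V. Conclusion

Under the drift condition (D), a uniform exponential moment of the sampling interval gives geometric ergodicity, because $\rho^{T_n}\sqrt{V(x_{T_n})}$ is a supermartingale outside $C$. A uniform bound on $E_x[R(T)]$, with $r\in\Lambda_0$, makes $R(T_n-Mn)$ a supermartingale. This gives every rate $r^\theta$ with $0<\theta<1$, and it guarantees the rate $r$ itself exactly when $\log r(n)=O(\sqrt n)$.
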